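# Strict Lyapunov functions for Lindblad equations from the steady state alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rouchon and Sarlette derived from the Petz metrics a family of quadratic Lyapunov functions for Lindblad equations with a full-rank steady state $\sigma$. These functions depend on $\sigma$ only, but their strict decrease has to be checked for each equation. We ask whether one function can be strict for all equations whose unique steady state is $\sigma$. In finite dimension $d$, this is possible if and only if the eigenvalues of $\sigma$ are distinct. In that case a Petz function has this property when the index of its measure, a count of its support points, exceeds $d/2$, and lacks it when the index is below $d/2$. For distinct eigenvalues we also bound the decay rate of the $\chi^2$-divergence, without assuming detailed balance. It is comparable to the Poincaré rate of a classical Markov chain, and it is at least of order $1/(d\tau)$, where $\tau$ is the mixing time. The constants depend only on the smallest level spacing of $\log\sigma$. We apply the method to multi-photon dissipation on a truncated oscillator.

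## 1. Introduction

A Lindblad equation with a full-rank equilibrium $\sigma$ contracts every Petz metric [2]. Rouchon and Sarlette [1] turned this fact into a family of quadratic Lyapunov functions, indexed by a measure $m$ on $[0,1]$, with an explicit time derivative. They applied one member, the Bures function, and proved it strict when one decoherence channel is photon loss. For other equations they point to a LaSalle argument. Convergence without strict decrease has since been studied as hypocoercivity [3, 4]. The known remedies use the generator, through Kalman-type conditions [5], modified norms or time averages. Wirth [6] has compared the decay rates of different metrics. Wolff, Malz and Trivedi [7] have characterized the dissipators that remain contractive under every Hamiltonian.

*Here we fix only the equilibrium, and ask for a single function that decreases strictly along every Lindblad equation converging to it.* We work in dimension $d<\infty$ with $\sigma$ of full rank. Such a function exists exactly when $\sigma$ has simple spectrum. The interior of the family of [1] is then needed. Each point in the support of $m$ costs one Sylvester equation; any set of more than $d/4$ interior points suffices, and no set of fewer than $d/4$ points does (Theorem IV.5). We leave undecided the single borderline case of index $d/2$.

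For simple spectrum we also obtain rates. The $\chi^2$-divergence [8] decays, up to a factor depending only on the level spacing $\Delta$ of $\log\sigma$, at the Poincaré rate of the classical rate equation (Theorem V.2). The closest earlier results are due to Temme [9] and Basso et al. [10]. They concern Davies generators, which satisfy detailed balance and decouple the Bohr frequencies. They have better constants, and [10] allows degenerate spectra. Our comparison holds for arbitrary generators, and we show that this generality must cost a factor exponentially small in $1/\Delta$. We deduce a converse Lyapunov theorem: fast mixing, whatever its mechanism, forces fast instantaneous decay of this one function (Theorem V.4).

Section 2 introduces the dynamics and its rate equation. Section 3 gives a strictness criterion for each Petz function. Section 4 determines which functions are strict for all equations, and Section 5 estimates the rates. Section 6 treats multi-photon reservoirs.

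## 2. Lindblad dynamics and its rate equation

On a Hilbert space $\mathcal H$ of dimension $2\le d<\infty$, consider

$$
\tfrac{d}{dt}\rho=\mathcal L(\rho)=-\mathrm i[H,\rho]+\sum_k\Big(L_k\rho L_k^\dagger-\tfrac12L_k^\dagger L_k\rho-\tfrac12\rho L_k^\dagger L_k\Big). \tag{1}
$$

Throughout, $\sigma=\sum_ip_i|i\rangle\langle i|$ is an equilibrium with $p_1\ge\dots\ge p_d>0$, and matrix entries refer to this basis. We write $\delta=\rho-\sigma$, and $\|\cdot\|$ for the Hilbert–Schmidt norm.

The adjoint generator satisfies

$$
\mathcal L^*(X^\dagger Y)-\mathcal L^*(X^\dagger)Y-X^\dagger\mathcal L^*(Y)=\sum_k[X,L_k]^\dagger[Y,L_k].
$$

Since $\mathcal L(\sigma)=0$, this gives

$$
\Gamma(X,Y):=\sum_k\operatorname{Tr}\big(\sigma[X,L_k]^\dagger[Y,L_k]\big)=-\operatorname{Tr}\big(\sigma\,\mathcal L^*(X^\dagger)Y+\sigma X^\dagger\mathcal L^*(Y)\big). \tag{2}
$$

We abbreviate $\Gamma(X)=\Gamma(X,X)=\sum_k\|[X,L_k]\sigma^{1/2}\|^2$.

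Let $w_{ij}=\sum_k|(L_k)_{ij}|^2$ be the rate of jumps from $j$ to $i$. The diagonal of $\mathcal L(\sigma)=0$ is the balance relation

$$
\sum_jw_{ij}p_j=p_i\,\ell_i,\qquad \ell_i:=\sum_jw_{ji}. \tag{3}
$$

Thus $p$ is stationary for the Markov chain with rates $w$. The populations of a solution of (1) need not follow this chain, because they are coupled to the coherences. The *jump graph* joins $i\ne j$ when $w_{ij}+w_{ji}>0$. For real vectors $f$ we set

$$
\mathcal E(f)=\sum_{i,j}w_{ij}p_j(f_i-f_j)^2,\qquad \lambda_{\rm cl}=\min_{f\text{ nonconstant}}\frac{\mathcal E(f)}{\operatorname{Var}_p f}.
$$

The time-reversed operators $\hat L_k=\sigma^{1/2}L_k^\dagger\sigma^{-1/2}$ also satisfy (3), and they have the same jump graph.

**Example II.1:** Let $|v\rangle=\sum_i|i\rangle$, and take one channel $L=\sigma^{1/2}|v\rangle\langle v|$ with

$$
H_{ij}=-\frac{\mathrm i}2\,\frac{\sqrt{p_i}-\sqrt{p_j}}{\sqrt{p_i}+\sqrt{p_j}}.
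$$

This is the type of Hamiltonian correction used in [11]. The dissipative part of $\mathcal L(\sigma)$ has entries $-\frac12(\sqrt{p_i}-\sqrt{p_j})^2$, which $H$ cancels. Here $\hat L=L$ and $w_{ij}=p_i$, so the graph is complete and $\lambda_{\rm cl}=2$.

## 3. Petz Lyapunov functions and their index

For $s\ge0$, let $\omega_s$ solve the Sylvester equation $\sigma\omega_s+s\,\omega_s\sigma=\delta$. For a nonzero finite positive measure $m$ on $[0,1]$, set

$$
V_s(\delta)=\operatorname{Tr}(\delta\,\omega_s)=\sum_{i,j}\frac{|\delta_{ij}|^2}{p_i+sp_j},\qquad V_m=\int V_s\,m(ds).
$$

The Bures function corresponds to a point mass at $s=1$.

**Proposition III.1** (Rouchon–Sarlette [1])**:** *Along (1),*

$$
-\tfrac d{dt}V_s=s\,\Gamma(\omega_s)+\Gamma(\omega_s^\dagger). \tag{4}
$$

*Proof:* We have $\frac d{dt}V_s=\operatorname{Tr}(\delta\,\mathcal L^*(\omega_s^\dagger))+\operatorname{Tr}(\delta\,\mathcal L^*(\omega_s))$. Insert the Sylvester equation in the first term and its adjoint in the second, then use (2). □

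**Definition III.2:** *The function $V_m$ is **strict** for (1) if $\frac d{dt}V_m<0$ at every traceless Hermitian $\delta\ne0$. The **index** $r\in\{1,2,\dots,\infty\}$ of $m$ is the number of points in its support, where points of the open interval $(0,1)$ count twice.*

Since $V_m$ is quadratic, strictness implies global exponential convergence to $\sigma$.

Put $K_k=\hat L_k$ if $m$ has finite support containing $0$, and $K_k=L_k$ otherwise. For $1\le j\le\infty$, let $\mathcal M_j$ be the unital algebra generated by

$$
\sigma^{-i}K_k\sigma^i,\qquad \sigma^{-i}K_k^\dagger\sigma^i\qquad(0\le i<j).
$$

A subspace $U$ is $\mathcal M_j$-invariant exactly when $U,\sigma U,\dots,\sigma^{j-1}U$ are all invariant under the $K_k$ and $K_k^\dagger$. For finite $j$, the subspace $(\sigma^{j-1}U)^\perp$ is then an invariant complement of $U$. Hence $\mathcal H$ is a direct sum of simple $\mathcal M_j$-modules.

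If $\mathcal M_{j+1}=\mathcal M_j$, this algebra is stable under conjugation by $\sigma$ and equals $\mathcal M_\infty$. By Burnside's theorem, three properties are equivalent: $\mathcal M_j$ is the full algebra $\mathcal B(\mathcal H)$; it has no nontrivial invariant subspace; its commutant $\mathcal M_j'$ consists of scalars.

**Theorem III.3:** *If $m$ has index $r$, then $V_m$ is strict if and only if $\mathcal M_r=\mathcal B(\mathcal H)$.*

*Proof:* Write $\Theta X=\sigma X\sigma^{-1}$ and $Z=\delta\sigma^{-1}$. For any complex matrix $\delta$, put

$$
\omega_s=(\Theta+s)^{-1}Z,\qquad \tilde\omega_s=(1+s\Theta)^{-1}Z.
$$

Then $\omega_s(\delta)^\dagger=\tilde\omega_s(\delta^\dagger)$. Let $S$ be the support of $m$, and let $E$ be the space of all $\delta$ such that, for every $k$:

- $\omega_s$ and $\tilde\omega_s$ commute with $L_k$ and $L_k^\dagger$ for $s\in S\setminus\{0\}$;
- if $0\in S$, then $[\tilde\omega_0,L_k]=[\omega_0,L_k^\dagger]=0$.

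By (4), the Hermitian elements of $E$ are the zeros of $\frac d{dt}V_m$. The space $E$ contains $\sigma$ and is closed under adjoints. So $V_m$ is strict if and only if $\dim E=1$, and it suffices to prove $\dim E=\dim\mathcal M_r'$.

Suppose that $S$ is finite. Let $q(x)$ be the product of the distinct factors $x+s$ and $x+1/s$ with $s\in S\setminus\{0\}$.

If $0\notin S$, then $\deg q=r$, and the reciprocals of these factors span the same space as the functions $x^j/q(x)$, $0\le j<r$. Thus $\delta\in E$ means that $\Theta^jq(\Theta)^{-1}Z$ commutes with all $L_k,L_k^\dagger$ for $0\le j<r$. Equivalently, $q(\Theta)^{-1}Z\in\mathcal M_r'$.

If $0\in S$, then $\deg q=r-1$. The conditions involving $L_k$ gain the function $1$, and those involving $L_k^\dagger$ gain $1/x$. With $X=\Theta^{-1/2}q(\Theta)^{-1}Z$, they become

$$
[\Theta^{j+1/2}X,L_k]=[\Theta^{j-1/2}X,L_k^\dagger]=0\qquad(0\le j<r).
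$$

Since $\Theta^{-1/2}L_k=\hat L_k^\dagger$ and $\Theta^{1/2}L_k^\dagger=\hat L_k$, this says $X\in\mathcal M_r'$.

Finally, if $S$ is infinite, the functions $1/(x+s)$ with $s\in S\setminus\{0\}$ span all functions on the finite spectrum of $\Theta$. Then $\delta\in E$ if and only if $Z\in\mathcal M_\infty'$. □

This is a Kalman-type condition in which the steady state takes the place of the Hamiltonian. The positions of the interior points of the support play no role.

## 4. Functions that are strict for every equation

We first relate uniqueness of the equilibrium to the jump graph, and then bound the number of steps that the algebras $\mathcal M_j$ need to reach $\mathcal B(\mathcal H)$.

**Lemma IV.1:** *Let $\sigma$ have simple spectrum. It is the only equilibrium of (1) if and only if the jump graph is connected. In that case $\mathcal M_\infty=\mathcal B(\mathcal H)$, for either choice of the $K_k$.*

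*Proof:* If the graph is disconnected, a nontrivial diagonal projector $\Pi$ commutes with all $L_k$. By $\mathcal L(\sigma)=0$ it commutes with $[H,\sigma]$. The entries of this commutator are $(p_j-p_i)H_{ij}$, so $\Pi$ commutes with $H$. Then $\Pi\sigma$, once normalized, is a second equilibrium.

Suppose that the graph is connected. The algebra $\mathcal M_\infty'$ is stable under adjoints and under $\Theta$, so it is spanned by eigenvectors $X$ of $\Theta$. If the eigenvalue is $1$, then $X$ is diagonal, and connectedness makes it scalar. Otherwise $X$ is singular. Then $X^\dagger X$ is a singular element of $\mathcal M_\infty'$ fixed by $\Theta$, so it vanishes. Hence $\mathcal M_\infty=\mathcal B(\mathcal H)$, and Theorem III.3 provides a strict Lyapunov function. □

**Lemma IV.2:** *Let $\sigma$ be any full-rank equilibrium and $1\le j<\infty$.*

*(a) If $T$ is $\mathcal M_j$-invariant and $K_k=c_k\in\mathbb C$ on $T$ for all $k$, then $\sigma^{-i}K_k\sigma^i=c_k$ and $\sigma^{-i}K_k^\dagger\sigma^i=\bar c_k$ on $T$ for $0\le i<j$.*

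*(b) If $U$ is $\mathcal M_{j+1}$-invariant and $\sigma U\ne U$, then $U$ and $\mathcal H/U$ have a simple $\mathcal M_j$-constituent in common.*

*Proof:* (a) Let $N$ be the common kernel of all $K_k-c_k$ and $K_k^\dagger-\bar c_k$. It contains $T$, and its orthogonal projector belongs to $\mathcal M_1$. So $\sigma^iT$ is the sum of its intersections with $N$ and $N^\perp$. If $x\in T$ and $\sigma^ix\perp N$, then $\langle x,\sigma^ix\rangle=0$ and $x=0$. Thus $\sigma^iT\subset N$.

(b) Without a common constituent, $U$ has only one $\mathcal M_j$-invariant complement. Both $(\sigma^jU)^\perp$ and $(\sigma^{j-1}U)^\perp$ are such complements, which forces $\sigma U=U$. □

In the next two lemmas, $\sigma$ has simple spectrum and the jump graph is connected. No nontrivial subspace is then invariant under both $\sigma$ and $\mathcal M_1$. So part (b) applies to every nontrivial $\mathcal M_{j+1}$-invariant subspace.

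**Lemma IV.3:** *The algebra $\mathcal M_1$ is not commutative. If $\mathcal M_r$ has an invariant line, then $2r<d$.*

*Proof:* Here $w$ denotes the rates of the $K_k$. If $\mathcal M_1$ were commutative, the $K_k$ would be normal, so $\sum_jw_{1j}=\sum_jw_{j1}$. Then (3) would give $\sum_jw_{1j}(p_1-p_j)=0$. Hence $w_{1j}=0$ for all $j\ne1$, and then also $w_{j1}=0$. The vertex $1$ would be isolated.

Let $y$ span an invariant line. Subtracting scalars from the $K_k$ changes neither (3) nor the graph. By Lemma IV.2(a) we may therefore assume

$$
K_k\sigma^jy=K_k^\dagger\sigma^jy=0\qquad(0\le j<r).
$$

Let $J=\{i:y_i\ne0\}$ and $n=|J|$. Every column $c$ of $K_k$ or $K_k^\dagger$ satisfies $\sum_{i\in J}\bar y_ic_ip_i^j=0$ for $0\le j<r$. By Lagrange interpolation,

$$
\bar y_ic_i=\frac{P_c(p_i)}{\prod_{l\in J\setminus\{i\}}(p_i-p_l)}\qquad(i\in J),
$$

where $P_c$ is a polynomial of degree at most $n-r-1$, and $P_c=0$ if $r\ge n$.

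For real $x$, let $A(x)$ be the sum of $|P_c(x)|^2$ over the columns of all $K_k$, with column $j$ weighted by $p_j$. Let $B(x)$ be the unweighted sum over the columns of all $K_k^\dagger$. Relation (3) says that $A(x)-xB(x)$ vanishes at the $n$ points $p_i$, $i\in J$.

This polynomial has degree at most $2n-2r-1$. If $2r\ge n$, it vanishes identically, and taking $x<0$ gives $A=B=0$. The vertices of $J$ are then isolated, a contradiction. So $2r<n\le d$. □

**Lemma IV.4:** *If $\mathcal M_r\ne\mathcal B(\mathcal H)$ and $\mathcal M_r$ has no invariant line, then $2r\le d$.*

*Proof:* For $1\le j\le r$, decompose $\mathcal H$ into simple $\mathcal M_j$-modules. Call a summand *large* if it is not a line. Large summands exist, because $\mathcal M_1$ is not commutative. Let $\nu_j$ be the number of lines, let $\mu_j\ge1$ be the greatest multiplicity of a large summand, and put

$$
\Phi_j=\nu_j+2\mu_j .
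$$

Then $2\le\Phi_j\le d$. We show that $\Phi$ gains two units per step on average as $j$ decreases.

Consider an *exceptional* step, meaning one with $\Phi_j\le\Phi_{j+1}+1$. Write $\mu=\mu_{j+1}$ and $e=\nu_j-\nu_{j+1}$, so that $e+2\mu_j\le2\mu+1$. The number $e$ counts the lines produced when the large summands are restricted from $\mathcal M_{j+1}$ to $\mathcal M_j$.

Let $S$ be any large $\mathcal M_{j+1}$-summand of multiplicity $\mu$. It cannot split entirely into lines, since that would give $e\ge2\mu$. It therefore has a large constituent, and $\mu_j\ge\mu$. Consequently $\mu_j=\mu$ and $e\le1$.

*First, $\mathcal H\cong S^{\oplus\mu}$.* Suppose not. By Lemma IV.2(b), the isotypic component of $S$ shares a constituent with its complement. That constituent has multiplicity greater than $\mu$, so it is a line. Hence $e\ge\mu$, and $\mu=e=1$.

The same argument now applies to every large summand. So $S$ is the only large summand, and it produces exactly one line. Every isotypic component made of lines must also share a constituent with its complement. Inequivalent lines remain inequivalent on restriction, by Lemma IV.2(a), so the shared constituent is the line produced by $S$. There is thus only one such component: $\mathcal H=S\oplus N$, with $\mathcal M_{j+1}$ acting by scalars on $N$.

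Now $\mathcal H$ has at least two simple $\mathcal M_r$-summands, and $S$ occurs in only one of them. On any other, $\mathcal M_1$ acts by scalars. By Lemma IV.2(a) that summand is a line, contrary to the hypothesis.

*Second, the loss is recovered.* We have $\mu\ge2$, because $\mathcal M_{j+1}\ne\mathcal B(\mathcal H)$. Also $\nu_{j+1}=0$, and $e$ is a multiple of $\mu$. Hence $\nu_j=0$ and $\Phi_j=\Phi_{j+1}=2\mu$.

If $S$ stayed simple under $\mathcal M_j$, Burnside's theorem would give $\mathcal M_j=\mathcal M_{j+1}$. This algebra would equal $\mathcal M_\infty=\mathcal B(\mathcal H)$, which is excluded. So $S$ splits into at least two large modules, pairwise inequivalent since $\mu_j=\mu$. In particular,

$$
d\ge4\mu\ge\Phi_{j+1}+2 .
$$

If $j\ge2$, all multiplicities at level $j-1$ are multiples of $\mu$, so $\mu_{j-1}\ge\mu$. By Lemma IV.2(b), one of these multiplicities is at least $2\mu$. Whether the corresponding module is large or a line,

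$$
\Phi_{j-1}\ge4\mu\ge\Phi_{j+1}+4 .
$$

Descend from $j=r$ to $j=1$. An ordinary step gains at least $2$. An exceptional step and its successor together gain at least $4$. If the last step is exceptional, then $d\ge\Phi_2+2$. In all cases $d\ge\Phi_r+2(r-1)\ge2r$. □

**Theorem IV.5:** *Let $\sigma$ have full rank in dimension $d$, and let $m$ have index $r$.*

*(a) If $\sigma$ has simple spectrum and $r>d/2$, then $V_m$ is strict for every equation (1) whose unique equilibrium is $\sigma$.*

*(b) If $\sigma$ has simple spectrum and $r<d/2$, then Example II.1 converges globally to $\sigma$, but $V_m$ is not strict for it.*

*(c) If $\sigma$ has a repeated eigenvalue, there are two equations (1), both converging globally to $\sigma$, such that no differentiable function has negative derivative along both in a punctured neighborhood of $\sigma$.*

*Proof:* (a) Combine Theorem III.3 with Lemmas IV.1, IV.3 and IV.4.

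(b) Convergence follows from Lemma IV.1. Since $2r<d$, some $y\ne0$ is orthogonal to the vectors $\sigma^jv$ and $\sigma^{j+1/2}v$ for $0\le j<r$. Then $L\sigma^jy=L^\dagger\sigma^jy=0$. As $\hat L=L$, the line $\mathbb Cy$ is $\mathcal M_r$-invariant.

(c) Relabel the basis so that $p_1=p_2$. Take the channels $\sqrt{p_i}\,|i\rangle\langle j|$ with $i,j\ge2$, and the Hamiltonians $H_\pm=\pm(|1\rangle\langle2|+|2\rangle\langle1|)$. Both generators $\mathcal L_\pm$ annihilate $\sigma$.

The commutant of the channels is spanned by the identity and $|1\rangle\langle1|$. So the derivative of the Bures function vanishes only on the line $\delta=\varepsilon(|1\rangle\langle1|-\sigma)$. On this line,

$$
\mathcal L_\pm(\delta)=-\mathrm i\varepsilon\,[H_\pm,|1\rangle\langle1|].
$$

For $\varepsilon\ne0$ this vector is not tangent to the line, so LaSalle's principle gives global convergence. But the two vector fields are opposite there, so no function has negative derivative along both. □

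The measure $2\,ds/(1+s)$ has infinite index and gives the Bogoliubov–Kubo–Mori metric. Gao and Guo [12] prove that strictness of this metric is equivalent to a modified logarithmic Sobolev inequality. By part (a), this inequality therefore holds for every equation (1) whose unique equilibrium has full rank and simple spectrum.

## 5. Decay rates

In this section $\sigma$ has simple spectrum. We set

$$
\Delta=\min_i\log\frac{p_i}{p_{i+1}},\qquad \beta=1-e^{-\Delta},\qquad c_0=\frac1{2\cosh(4\pi^2/\Delta)},\qquad \gamma=\frac{\beta c_0}2 .
$$

The measure $m(ds)=\frac2\pi s^{-1/2}ds$ gives the $\chi^2$-divergence

$$
W(\delta)=\operatorname{Tr}(\delta\sigma^{-1/2}\delta\sigma^{-1/2})=\|Y\|^2,\qquad Y=\sigma^{-1/4}\delta\,\sigma^{-1/4}.
$$

Let $D=-\frac d{dt}W$. Let $\lambda$ be the minimum of $D/W$ over nonzero traceless Hermitian $\delta$, so that $W$ decays at least like $e^{-\lambda t}$.

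### 5.1 Comparison with the rate equation

Since $\omega_s^\dagger=s^{-1}\omega_{1/s}$, formula (4) gives $D=\frac2\pi\int_0^\infty\sqrt s\;\Gamma(\omega_s)\,ds$. Put $u_{ij}=\log(p_i/p_j)$ and $\phi_u(s)=e^{u/4}/(e^u+s)$. The $(i,l)$ entry of $[\omega_s,L_k]\sigma^{1/2}$ is

$$
\sum_na_n\phi_{u_{in}}(s)-\sum_jb_j\phi_{u_{jl}}(s),\qquad a_n=Y_{in}(L_k)_{nl}\sqrt{p_l/p_n},\quad b_j=(L_k)_{ij}Y_{jl}. \tag{5}
$$

In the space $L^2\big((0,\infty),\frac2\pi\sqrt s\,ds\big)$, we have $\langle\phi_u,\phi_v\rangle=\operatorname{sech}\frac{u-v}4$. Thus $D$ is the sum over $k,i,l$ of the squared norms of the functions (5). A Fourier form of this expression is known for generators with detailed balance [13].

Each of the two lists of frequencies in (5) is $\Delta$-separated, but a frequency of one list may be arbitrarily close to a frequency of the other. We handle this by Ingham's method [14], using Selberg's minorant [15]. Define

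$$
\kappa(u)=1-\frac{|u|}\Delta+\frac1{2\pi}\sin\frac{2\pi|u|}\Delta\quad\text{for }|u|\le\Delta,\qquad \kappa(u)=0\quad\text{otherwise}.
$$

**Lemma V.1:** *Let $(u_n)$ and $(v_j)$ be finite $\Delta$-separated lists, and let $\kappa_{nj}=\kappa(u_n-v_j)$. This matrix is nonnegative, with row and column sums at most $1$. Moreover $\|\sum_na_n\phi_{u_n}-\sum_jb_j\phi_{v_j}\|^2\ge c_0\,Q(a,b)$, where*

$$
Q(a,b)=\sum_n|a_n|^2+\sum_j|b_j|^2-2\operatorname{Re}\sum_{n,j}\kappa_{nj}\operatorname{sech}\Big(\frac{u_n-v_j}4\Big)\bar a_nb_j .
$$

*Proof:* The function $\kappa$ decreases on $[0,\Delta]$ and satisfies $\kappa(u)+\kappa(\Delta-u)=1$ there. This gives the first assertion. Next,

$$
\operatorname{sech}\frac u4=\int g(t)e^{\mathrm iut}dt,\qquad \kappa(u)=\int\psi(x)e^{2\pi\mathrm ixu/\Delta}dx,
$$

with $g(t)=2\operatorname{sech}(2\pi t)$ and $\psi(x)=\sin^2(\pi x)/\big(\pi^2x^2(1-x^2)\big)$.

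The even function $\psi$ is nonpositive for $|x|\ge1$. It is at most $1$ for $|x|\le1$, by the product formula for the sine. Also $g(t-z)+g(t+z)\le2\cosh(2\pi z)\,g(t)$. Therefore

$$
\int\psi(x)\,g(t-2\pi x/\Delta)\,dx\le g(t)/c_0 .
$$

It follows that $(1-c_0\kappa(u))\operatorname{sech}(u/4)$ has a nonnegative Fourier transform, so it is a positive definite function. Apply this to the union of the two lists with coefficients $(a,-b)$. Since $\kappa$ vanishes between distinct points of the same list, the inequality follows. □

**Theorem V.2:** *For every equation (1) with a full-rank equilibrium of simple spectrum,*

$$
\frac{1-e^{-\Delta}}{4\cosh(4\pi^2/\Delta)}\;\lambda_{\rm cl}\;=\;\gamma\,\lambda_{\rm cl}\;\le\;\lambda\;\le\;\lambda_{\rm cl}.
$$

*Proof:* For $\delta=\operatorname{diag}(p_if_i)$ with $f$ of mean zero, (5) gives $D=\mathcal E(f)$, while $W=\operatorname{Var}_pf$. This proves the upper bound.

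For general $\delta$, Lemma V.1 gives $D\ge c_0\sum_{k,i,l}Q(a,b)$. Each $u_{ij}$ is either zero or at least $\Delta$ in modulus. So $\kappa$ couples only frequencies that are both zero, both positive or both negative.

The zero frequencies contribute exactly $\mathcal E(f^0)$ to $\sum Q$, where $f_i^0=\delta_{ii}/p_i$. This vector has mean zero and variance $\sum_iY_{ii}^2$.

For the other frequencies we build classical test functions from row norms, as is done for Davies generators in [10]. Put

$$
R_i^+=\sum_{n>i}|Y_{in}|^2,\qquad R_i^-=\sum_{n<i}|Y_{in}|^2,\qquad f_i^\pm=\sqrt{R_i^\pm/p_i}\,.
$$

By (3) and $Y=Y^\dagger$, the squared terms of $\sum Q$ with nonzero frequency add up to $2\sum_j\ell_j(R_j^++R_j^-)$.

For the cross terms, let $\tilde w_{ij}=w_{ij}\sqrt{p_j/p_i}$ and $\epsilon=u_{in}-u_{jl}=u_{ij}-u_{nl}$. By Cauchy–Schwarz in $k$, their total modulus is at most

$$
2\sum_{i\ne n,\;j\ne l}\kappa(\epsilon)\,\frac{e^{\epsilon/4}}{\cosh(\epsilon/4)}\,\sqrt{\tilde w_{ij}\tilde w_{nl}}\;|Y_{in}||Y_{jl}| .
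$$

The exchange $(i,j)\leftrightarrow(n,l)$ reverses $\epsilon$ and preserves every factor except the fraction. Averaging over this exchange replaces the fraction by $1$. Using $2\sqrt{\tilde w_{ij}\tilde w_{nl}}\le\tilde w_{ij}+\tilde w_{nl}$ and the same exchange, we obtain the bound

$$
2\sum_{i,j}\tilde w_{ij}\sum_{n\ne i,\;l\ne j}\kappa(u_{in}-u_{jl})|Y_{in}||Y_{jl}|\;\le\;2\sum_{i,j}\tilde w_{ij}\Big(\sqrt{R_i^+R_j^+}+\sqrt{R_i^-R_j^-}\Big).
$$

The last step is Cauchy–Schwarz with the row and column sums of Lemma V.1. Expanding $\mathcal E(f^\pm)$ with (3), we conclude that

$$
D\ge c_0\big(\mathcal E(f^0)+\mathcal E(f^+)+\mathcal E(f^-)\big).
$$

Finally, $f_1^-=0$ and $p_1\ge\beta$. Hence

$$
\operatorname{Var}_pf^-\ge p_1\sum_iR_i^-\ge\frac\beta2\sum_{i\ne j}|Y_{ij}|^2 ,
$$

and $D\ge\frac12c_0\beta\,\lambda_{\rm cl}\|Y\|^2$. □

### 5.2 Comparison with the mixing time

Coherences can carry population between levels, so a bottleneck of the rate equation is not obviously a bottleneck of (1). The next lemma shows that this transport has to be paid for by a decrease of $W$.

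**Lemma V.3:** *Let $\Pi$ project onto the levels in a set $A$, and let $F=\sum_{i\notin A,\,j\in A}w_{ij}p_j$. If $\delta$ is Hermitian with off-diagonal part $\delta_{\rm off}$, then*

$$
\big|\operatorname{Tr}(\Pi\,\mathcal L(\delta_{\rm off}))\big|\le2\sqrt{2CF\,D(\delta)},\qquad C=\frac{288}{\beta^5c_0}.
$$

*Proof:* Write $\delta_{\rm off}=[\sigma,X]$, where $X_{ij}=\delta_{ij}/(p_i-p_j)$ for $i\ne j$ and $X_{ii}=0$. Then $X^\dagger=-X$. Since $\Pi$ commutes with $\sigma$, identity (2) gives

$$
\operatorname{Tr}(\Pi\,\mathcal L(\delta_{\rm off}))=\Gamma(X,\Pi)+\Gamma(\Pi,X).
$$

By (3), $\Gamma(\Pi)=\mathcal E(1_A)=2F$. So it suffices to show $\Gamma(X)\le C\,D(\delta)$.

Fix $k,i,l$, and write $u_n=u_{in}$ and $v_j=u_{jl}$. With the coefficients of (5), the $(i,l)$ entry of $[X,L_k]\sigma^{1/2}$ is

$$
z=\sum_na_n\eta(u_n)-\sum_jb_j\eta(v_j),\qquad \eta(u)=\frac{e^{u/4}}{e^u-1},\quad \eta(0):=0 .
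$$

For $|u|\ge\Delta$ we have $|\eta(u)|\le e^{-|u|/4}/\beta$ and $|\eta'(u)/\eta(u)|\le1/\beta$. The first bound gives

$$
\sum_n\eta(u_n)^2+\sum_j\eta(v_j)^2\le\frac4{\beta^2}\sum_{h\ge1}e^{-h\Delta/2}\le\frac8{\beta^3}. \tag{6}
$$

Take a pair with $\kappa_{nj}>0$, so that $u_n$ and $v_j$ have the same sign or are both zero. Put

$$
N_{nj}=\|a_n\phi_{u_n}-b_j\phi_{v_j}\|,\qquad M_{nj}=\max(|\eta(u_n)|,|\eta(v_j)|),\qquad t=|u_n-v_j| .
$$

The inner product $\operatorname{sech}(t/4)$ of the two unit vectors gives $|a_n-b_j|\le\sqrt2\,N_{nj}$ and $|b_j|\tanh(t/4)\le N_{nj}$. The bound on $\eta'/\eta$ gives

$$
|\eta(u_n)-\eta(v_j)|\le M_{nj}\min(1,t/\beta)\le\frac{4.5}\beta\,M_{nj}\tanh\frac t4 .
$$

Consequently $|a_n\eta(u_n)-b_j\eta(v_j)|\le6M_{nj}N_{nj}/\beta$.

Let $\zeta_n=1-\sum_j\kappa_{nj}$ and $\zeta_j'=1-\sum_n\kappa_{nj}$, which are nonnegative. Then

$$
\begin{aligned}
Q(a,b)&=\sum_{n,j}\kappa_{nj}N_{nj}^2+\sum_n\zeta_n|a_n|^2+\sum_j\zeta_j'|b_j|^2,\\
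z&=\sum_{n,j}\kappa_{nj}\big(a_n\eta(u_n)-b_j\eta(v_j)\big)+\sum_n\zeta_na_n\eta(u_n)-\sum_j\zeta_j'b_j\eta(v_j).
\end{aligned}
$$

Cauchy–Schwarz and (6) yield $|z|^2\le288\,\beta^{-5}Q(a,b)$. Sum over $k,i,l$ and apply Lemma V.1. □

Let $\tau$ be the least time such that $\|e^{\tau\mathcal L}\delta\|_1\le\frac12\|\delta\|_1$ for all traceless Hermitian $\delta$.

**Theorem V.4:** *For every equation (1) whose unique equilibrium has full rank and simple spectrum,*

$$
\frac{\beta^4\gamma^2}{2592\,(d-1)}\;\le\;\lambda\tau\;\le\;\log\frac4{p_d}.
$$

*Proof:* The upper bound is standard [8]. It follows from $\|\delta\|_1^2\le W(\delta)\le\|\delta\|_1^2/p_d$.

For the lower bound, take a nonempty proper set $A$, with $\Pi$ and $F$ as in Lemma V.3. Put $P=\operatorname{Tr}(\Pi\sigma)$, $\nu=P(1-P)$ and $\delta_t=e^{t\mathcal L}(\Pi\sigma)-P\sigma$. Then

$$
W(\delta_0)=\operatorname{Tr}(\Pi\delta_0)=\tfrac12\|\delta_0\|_1=\nu,\qquad \operatorname{Tr}(\Pi\delta_\tau)\le\nu/2 .
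$$

Positivity gives $0\le e^{t\mathcal L}(\Pi\sigma)\le\sigma$, so the ratios $(\delta_t)_{ii}/p_i$ lie in an interval of length $1$. By (3), the stationary fluxes into and out of $A$ both equal $F$. The diagonal part of $\delta_t$ therefore contributes at least $-F$ to $\frac d{dt}\operatorname{Tr}(\Pi\delta_t)$.

Bound the off-diagonal contribution by Lemma V.3, and integrate using $\int_0^\tau D(\delta_t)\,dt\le\nu$. This gives

$$
\nu/2\le F\tau+2\sqrt{2CF\tau\nu}\,.
$$

As $C\ge576$, it follows that $F\tau\ge\nu/(36C)$. In other words,

$$
\mathcal E(1_A)\ge\frac{\operatorname{Var}_p1_A}{18C\tau}.
$$

Any real $f$ can be written as $\min f+\sum_{n=1}^{d-1}\varepsilon_n1_{A_n}$, with nested sets $A_n$ and $\varepsilon_n\ge0$. Nestedness gives $\mathcal E(f)\ge\sum_n\varepsilon_n^2\,\mathcal E(1_{A_n})$. Cauchy–Schwarz gives $\operatorname{Var}_pf\le(d-1)\sum_n\varepsilon_n^2\operatorname{Var}_p1_{A_n}$. Hence

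$$
\lambda_{\rm cl}\ge\frac1{18C(d-1)\tau},
$$

and Theorem V.2 finishes the proof. □

Thus the rate certified by $W$ matches the inverse mixing time up to constants that depend on $\sigma$ alone. No bound on $H$ or on the $L_k$ enters.

**Proposition V.5:** *(a) For Example II.1 with $p_i\propto e^{-i\Delta}$,*

$$
\limsup_{d\to\infty}\frac\lambda{\lambda_{\rm cl}}\le\frac{16\pi}{\Delta\sinh(2\pi^2/\Delta)}.
$$

*(b) For $\Delta=\log2$ and every even $d\ge4$, there is an equation with $\lambda\le32/d$ and $\tau$ bounded independently of $d$.*

So the exponent $4\pi^2$ in Theorem V.2 cannot be lowered below $2\pi^2$, and the order $1/d$ in Theorem V.4 cannot be improved.

*Proof:* (a) Take $Y=|y\rangle\langle y|$ with $y_i=(-1)^i/\sqrt d$. In (5) we then have $a_n=y_iy_n\sqrt{p_l}$ and $b_j=\sqrt{p_i}\,y_jy_l$. Hence $D\le4T_d$, where $T_d=\sum_{n,j}y_ny_j\operatorname{sech}((n-j)\Delta/4)$. By Poisson summation,

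$$
T_d\to\sum_{n\in\mathbb Z}(-1)^n\operatorname{sech}\frac{n\Delta}4=\frac{4\pi}\Delta\sum_{n\in2\mathbb Z+1}\operatorname{sech}\frac{2\pi^2n}\Delta\le\frac{8\pi}{\Delta\sinh(2\pi^2/\Delta)}.
$$

The trace of $\delta$ is at most $d^{-1/2}$. Subtracting $(\operatorname{Tr}\delta)\sigma$ leaves $D$ unchanged and leaves $W\ge1-1/d$. It remains to recall that $\lambda_{\rm cl}=2$.

(b) Let $p_i\propto2^{-i}$, and arrange the levels on a directed cycle with $1$ and $2$ opposite. Take $H=0$ and the channels $p_j^{-1/2}|j'\rangle\langle j|$, where $j'$ is the successor of $j$. Let $f$ be $2/d$ times the undirected distance to level $1$. Then $\mathcal E(f)=4/d$ and $\operatorname{Var}_pf\ge p_1p_2\ge1/8$, so $\lambda\le32/d$.

In this example the populations follow the classical chain, and the off-diagonal part has trace norm at most $2e^{-t}\|\delta_0\|_1$. From any starting point, the mean hitting time of level $1$ is at most $\sum_jp_j=1$. The chain is therefore at level $1$ at time $2$ with probability at least $e^{-4}/2$. Doeblin's argument bounds $\tau$ uniformly in $d$. □

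## 6. Application: multi-photon reservoirs

Let $\mathcal H$ be spanned by the Fock states with at most $\bar n$ photons, and let $\mathbf a$ be the truncated annihilation operator. Theorem V.5 of [1] covers equations with a channel proportional to $\mathbf a$. Reservoirs for cat qubits [16] use instead a channel proportional to $\mathbf a^q-\alpha^q$ with $q\ge2$, which conserves the photon number modulo $q$. Call *sector projector* the projector onto the Fock states in a nonempty proper set of residue classes modulo $q$.

**Proposition VI.1:** *Let $\bar n\ge2q-1$. Suppose that (1) has a full-rank equilibrium $\sigma$, and that one channel is a nonzero multiple of $\mathbf a^q-\alpha^q$.*

*(a) The Bures function is strict if and only if no sector projector commutes with all $L_k$.*

*(b) For any $0<s<1$, the function $V_s$ is strict if and only if no sector projector commutes with all $L_k$ and with $\sigma$.*

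*Proof:* The diagonal operators $\mathbf a^{\dagger q}\mathbf a^q$ and $\mathbf a^q\mathbf a^{\dagger q}$ together separate the Fock states. Every element of $\mathcal M_1'$ is therefore diagonal in the Fock basis. Commuting with $\mathbf a^q$ makes its diagonal $q$-periodic. Theorem III.3 with $r=1$ gives (a).

In particular $\mathcal M_1'$ is commutative, so the simple $\mathcal M_1$-summands of $\mathcal H$ are pairwise inequivalent. By Lemma IV.2(b), every $\mathcal M_2$-invariant subspace is invariant under $\sigma$. If it is nontrivial, its projector is a sector projector commuting with $\sigma$ and all $L_k$. Conversely, such a projector lies in $\mathcal M_2'$. Theorem III.3 with $r=2$ gives (b). □

For $q=2$, suppose that all channels preserve parity and that only the Hamiltonian breaks it. The Bures function is then never strict. Yet as soon as $\sigma$ does not commute with parity, a single Sylvester equation, say with $s=1/2$, yields a strict function for any truncation. By Lemma IV.1, this happens whenever the full-rank equilibrium is unique and has simple spectrum.

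## 7. Conclusion

For a full-rank steady state in finite dimension, a repeated eigenvalue is the only obstruction to a strict Lyapunov function built from the steady state alone. When the spectrum is simple, every Petz function of index above $d/2$ does the job, and the $\chi^2$-divergence also captures the mixing time up to constants depending only on the steady state.

Two gaps remain. We have not decided the case $r=d/2$, and we locate the optimal exponent in Theorem V.2 only between $2\pi^2$ and $4\pi^2$. The rate bounds are numerically useful only when the eigenvalues of $\sigma$ are well separated. They say little about many-body systems, where it would be valuable to have a version that groups nearby eigenvalues into blocks.

## References

1. P. Rouchon and A. Sarlette, Contraction and stability analysis of steady-states for open quantum systems described by Lindblad differential equations, arXiv:1302.6899.
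2. D. Petz, Monotone metrics on matrix spaces, *Linear Algebra Appl.* 244 (1996), 81–96.
3. D. Fang, J. Lu and Y. Tong, Mixing time of open quantum systems via hypocoercivity, *Phys. Rev. Lett.* 134 (2025).
4. B. Li and J. Lu, Quantum space-time Poincaré inequality for Lindblad dynamics, arXiv:2406.09115.
5. F. Achleitner, A. Arnold and V. Mehrmann, Hypocoercivity and hypocontractivity concepts for linear dynamical systems, arXiv:2204.13033.
6. M. Wirth, The KMS and GNS spectral gap of quantum Markov semigroups, arXiv:2604.21630.
7. L. H. Wolff, D. Malz and R. Trivedi, Contractivity of time-dependent driven-dissipative systems, arXiv:2602.16067.
8. K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf and F. Verstraete, The $\chi^2$-divergence and mixing times of quantum Markov processes, *J. Math. Phys.* 51 (2010), 122201.
9. K. Temme, Lower bounds to the spectral gap of Davies generators, *J. Math. Phys.* 54 (2013), 122110.
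10. J. Basso, S. Ganguly, A. Sinclair, N. Srivastava, Z. Stier and T.-D. Vuong, On quantum to classical comparison for Davies generators, arXiv:2510.07267.
11. C.-F. Chen, M. J. Kastoryano and A. Gilyén, An efficient and exact noncommutative quantum Gibbs sampler, arXiv:2311.09207.
12. L. Gao and J. Guo, Relative entropy decay via BKM coercivity for quantum Markov semigroups, arXiv:2609.15902.
13. C.-F. Chen and C. Rouzé, Quantum Gibbs states are locally Markovian, arXiv:2504.02208.
14. A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, *Math. Z.* 41 (1936), 367–379.
15. J. D. Vaaler, Some extremal functions in Fourier analysis, *Bull. Amer. Math. Soc.* 12 (1985), 183–216.
16. M. Mirrahimi et al., Dynamically protected cat-qubits: a new paradigm for universal quantum computation, *New J. Phys.* 16 (2014), 045014.
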